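# Eighteen Rules Make Autoregressive Decoding Computationally Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model under extended autoregressive decoding is a general purpose computer once it correctly applies the rules of a universal Lag system. The smallest such system we know of has 1857 rules over 249 symbols, and spends $\Theta(n^3)$ iterations on a rightward head move when the tape has length $n$. We construct a universal Lag system of the same format, with context length 2 and one or two output symbols, that has **18 rules over 5 symbols**. It simulates any Turing machine directly from a finite string, in linear space, and halts exactly when the machine does. A step costs $O(n^2)$ iterations, or $O(n)$ amortized iterations when a space bound $n$ is supplied. A lower bound shows that no nonerasing Lag system with context length 2 can guarantee $o(n)$ iterations per step on block-coded inputs.

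## 1 Introduction

How much must a language model get right before its decoding loop can run every algorithm? Schuurmans, Dai and Zanini (2024) showed that a finite list of responses suffices. They reduced Turing machines to Lag systems with context length 2. Applying the reduction to the machine $U_{15,2}$ of Neary and Woods (2009) gave 2027 rules, which they verified on a prompted model. They asked whether a more compact verification is possible. Lewandowski, Machado and Schuurmans (2026) later used a version with 1857 rules.

We reduce both the size of the system and the cost of the simulation.

| | Rules | Symbols | Iterations per step on a tape of length $n$ |
|---|---|---|---|
| Schuurmans et al. (2024) | 2027 | 262 | $O(n^3)$ per step of $U_{15,2}$ |
| Lewandowski et al. (2026) | 1857 | 249 | $O(n^3)$ per step of $U_{15,2}$ |
| This paper | **18** | **5** | $O(n^2)$ per step of any machine; $O(n)$ amortized given a space bound |

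The earlier systems store a transition table in their rules. Ours stores it in the memory string, which acts as a ring of logic gates with the tape circulating through them. Fifteen rules implement two kinds of gate. The other three lengthen the ring or stop it.

The argument proceeds in stages. Section 2 defines the system, and Section 3 shows that pieces of its memory act as circuits on streams of bits. These circuits treat all positions of a stream alike, so Section 4 develops a way to perform table lookups using the distances between pulses. Section 5 expresses Turing machine steps as such lookups. Section 6 connects the output of the resulting circuit to its input and proves the main result, Theorem 8. Section 7 examines the cost of a step, and Section 8 returns to language models.

## 2 Autoregressive decoding and Lag systems

A *Lag system* with context length 2 (Wang, 1963) is a partial map $L$ from $\Sigma^2$ to words over $\Sigma$. Each defined value is a *rule*. An *iteration* replaces the memory string $c_1c_2\dots c_m$ by $c_2\dots c_mL(c_1c_2)$, and the system halts if $L(c_1c_2)$ is undefined. All outputs in this paper are nonempty. A *restricted $(2,K)$-Lag system* has outputs of length at most $K$. Extended autoregressive decoding with a sliding window of two symbols is this same process, with the model's response in the role of $L$.

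For a bit $x$, write $\bar x=1-x$. Our system $L_{18}$ has the alphabet $\{A_0,A_1,B_0,B_1,Z\}$ and the following rules, where $x$ and $y$ range over bits:

$$
\begin{array}{lll}
A_xA_y\to B_y & & \text{(4 rules)}\\
B_xB_y\to A_{x\oplus y\oplus 1} & & \text{(4 rules)}\\
A_xB_y\to B_{\bar x\cdot y} & & \text{(4 rules)}\\
B_xA_y\to A_{\bar y} & \text{if }(x,y)\ne(1,1) & \text{(3 rules)}
\end{array}
$$

$$
B_1A_1\to Z,\qquad B_0Z\to A_1B_0,\qquad ZB_0\to A_1B_0 .
$$

This is a restricted $(2,2)$-Lag system. The context $ZB_1$ has no rule and will be used for halting.

A *sweep* consists of as many iterations as the memory has letters when the sweep begins. For $m\ge2$, it replaces $c_1\dots c_m$ by

$$
L(c_1c_2)\,L(c_2c_3)\cdots L(c_{m-1}c_m)\,L(c_ms), \tag{1}
$$

where $s$ is the first letter of the new string. The *trace* of a computation lists the first letter of the memory after each sweep. The simulated configurations will appear in the trace.

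## 3 Circuits within a Lag system

We first treat the letter $s$ in (1) as an external input. A *stream* is a sequence of letters $(s_t)_{t\in\mathbb Z}$. A *run* on this stream is a sequence of nonempty words $w_t$ in which $w_{t+1}$ is obtained from $w_t$ by (1), with $L=L_{18}$ and $s=s_t$. If a required context has no rule, the run ends and we say that it *jams*. The *output* at time $t$ is the first letter of $w_t$.

Runs can be concatenated. If $(w_t)$ runs on $s$, and $(w'_t)$ runs on the output of $(w_t)$, then $(w'_tw_t)$ runs on $s$ until either part jams. Signals therefore travel from right to left.

### 3.1 Two gates

A stream *carries the pairs* $(a_j,b_j)$ if $s_{2j}=A_{a_j}$ and $s_{2j+1}=B_{b_j}$. It carries them *with delay $d$* if these letters occur $d$ time steps later. Call an index $j$ *critical* if $a_j=b_j=a_{j+1}=1$.

**Lemma 1.** *Suppose the input carries $(a_j,b_j)$.*

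- *(Gate $\beta$.) There is a one-letter run whose output carries $(a_j\oplus b_j\oplus1,\ a_{j+1})$ with delay 2.*
- *(Gate $\alpha$.) If no index is critical, there is a one-letter run whose output carries $(\bar a_j,\ a_jb_j)$ with delay 1.*

*Proof.* For $\beta$, take $w_{2j+1}=B_{a_j}$ and $w_{2j+2}=A_{a_j\oplus b_j\oplus1}$. This is a run by the first two families of rules. For $\alpha$, take $w_{2j+1}=A_{\bar a_j}$ and $w_{2j+2}=B_{a_jb_j}$. This is a run by the next two families, since the context $B_1A_1$ would arise only at a critical index. ∎

A *circuit* is a word over $\{\alpha,\beta\}$, listed in the order in which the signal meets the gates. Its run is the one that, at all sufficiently early times, has one letter per gate as in Lemma 1. For the inputs we use, no $\alpha$ gate meets a critical index in the distant past, so this run is well defined. It is also *causal*: if two inputs agree before time $t$, their runs agree up to and including time $t$.

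### 3.2 Growth and halting

**Lemma 2.** *Let $k\ge1$, and suppose the input carries $(a_j,b_j)$, with the critical indices bounded below. The circuit $\alpha^{2k}$ outputs the pairs $(a_j,0)$, initially with delay $2k$, except that at a critical index $j$:*

- *if $b_{j+1}=0$, an extra pair $(1,0)$ is inserted after pair $j$, and the word grows by two letters;*
- *if $b_{j+1}=1$, the run jams on $ZB_1$, having output nothing beyond pair $j$.*

*If every $b_j$ is 0, the word at an even time $t$ is $s_{t-2k}\dots s_{t-1}$.*

*Proof.* We show that at time $2j+2$ the word is a queue of pending output bits, ending with $a_j$:

$$
A_{y_1}B_0\;A_{y_2}B_0\cdots A_{a_j}B_{a_jb_j}.
$$

In the distant past this follows from Lemma 1, and the queue holds the last $k$ bits.

Suppose $j$ is not critical. The inputs $A_{a_{j+1}}$ and $B_{b_{j+1}}$ produce, in turn,

$$
B_0A_{\bar y_2}\cdots B_0A_{\bar a_j}\;B_0A_{\bar a_{j+1}}
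\qquad\text{and}\qquad
A_{y_2}B_0\cdots A_{a_j}B_0\;A_{a_{j+1}}B_{a_{j+1}b_{j+1}} .
$$

(If the queue holds a single bit, only the last pair of each word is present.) So the first bit has been output, followed by $B_0$, and $a_{j+1}$ has joined the queue.

If $j$ is critical, the intermediate word ends in $B_0Z$ instead. On input $B_1$ the run jams. On input $B_0$ this suffix becomes $A_1B_0A_1B_0$, so an extra 1 joins the queue together with $a_{j+1}=1$. The word again has the stated form. ∎

### 3.3 Boolean operations

A circuit *transforms* a bit sequence $x$ into $y$ if, on the stream carrying $(x_j,0)$, its output carries $(y_j,0)$ with a delay that depends only on the circuit. When bits are inserted, positions to the left of the first insertion keep their indices. Transformations can be composed. A fixed translation of $y$ only changes the delay.

**Lemma 3.** *There are circuits that transform every $x$ into each of*

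$$
\bar x_j\ \ (\mathrm{NOT}),\qquad x_jx_{j+1}\ \ (\mathrm{AND}),\qquad x_j\vee x_{j+1}\ \ (\mathrm{OR}),\qquad x_j\bar x_{j+1}.
$$

*There is a circuit $\mathrm{XOR}$ that transforms $x$ into $x_j\oplus x_{j+1}$ whenever $x$ has no factor $101$.*

*If the occurrences of $110$ in $x$ are bounded below, the circuit $G=\beta\beta\beta\alpha\alpha$ copies $x$, except that it replaces each $1100$ by $11100$ and jams at the first $1101$. When it jams, it has output nothing beyond the pair for the first bit of that factor.*

*Proof.* Write $p_0p_1p_2=x_jx_{j+1}x_{j+2}$. Starting from the pairs $(p_0,0)$, which have no critical index, Lemma 1 gives the following table.

| Gates applied | Pair $j$ | Index $j$ is critical |
|---|---|---|
| $\beta$ | $(\bar p_0,\ p_1)$ | never |
| $\beta\alpha$ | $(p_0,\ \bar p_0p_1)$ | never |
| $\beta\alpha\beta$ | $(\bar p_0\bar p_1,\ p_1)$ | never |
| $\beta\alpha\beta\beta$ | $(p_0\bar p_1,\ \bar p_1\bar p_2)$ | never |
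| $\beta\beta$ | $(p_0\oplus p_1,\ \bar p_1)$ | iff $p_0p_1p_2=101$ |
| $\beta\beta\beta$ | $(p_0,\ p_1\oplus p_2)$ | iff $p_0p_1p_2=110$ |

The single gate $\alpha$ is NOT. By Lemma 2, appending $\alpha\alpha$ to a row extracts its first coordinate. This gives $\bar p_0\bar p_1$, and hence AND and OR. It also gives $p_0\bar p_1$ and XOR.

At a critical index in the last row, $b_{j+1}=x_{j+2}\oplus x_{j+3}=x_{j+3}$. Lemma 2 therefore gives the behaviour of $G$. ∎

Doubling every bit removes the restriction on XOR. Represent a set $X\subseteq\mathbb Z$ by the sequence in which $x_{2i}=x_{2i+1}$ is the indicator of $i\in X$. Define

$$
\begin{gathered}
\operatorname{dil}X=X\cup(X+1),\qquad \operatorname{ero}X=X\cap(X-1),\qquad \operatorname{dif}X=X\,\triangle\,(X+1),\\
\operatorname{lft}X=X\setminus(X+1),\qquad \operatorname{rgt}X=X\setminus(X-1).
\end{gathered}
$$

The first two operations lengthen and shorten an interval at its right end. The last two keep the leftmost and the rightmost point, respectively, of each maximal interval.

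**Lemma 4.** *In this representation, complementation and each of these five operations are performed by a circuit, on every set $X$.*

*Proof.* NOT performs complementation. Applying OR twice gives $x_j\vee x_{j+1}\vee x_{j+2}$, which represents $X\cup(X-1)$.

A doubled sequence has no factor $101$. Applying XOR to it gives 0 at position $2i$ and the indicator of $i\in X\triangle(X-1)$ at position $2i+1$. One OR then copies this bit to position $2i$. The same argument with $x_j\bar x_{j+1}$ gives $\operatorname{rgt}X$. The stated operations follow by complementation and translation. ∎

## 4 Position control and table lookup

A *filter* is a composition of translations and the operations $\operatorname{dil}$, $\operatorname{ero}$, $\operatorname{dif}$, $\operatorname{lft}$ and $\operatorname{rgt}$. The mirror image $X\mapsto-F(-X)$ of a filter $F$ is again a filter. Each operation is local and preserves the empty set. Hence every filter has a radius $\rho$ such that $F(X)$ lies within distance $\rho$ of $X$, and $F$ acts separately on pieces of $X$ that are more than $2\rho$ apart.

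The key fact is that a filter can convert the length of an interval into an arbitrary position. All intervals below are intervals of integers.

**Lemma 5.** *Let $g_1<\dots<g_k$ be positive even integers, let $\varphi_1,\dots,\varphi_k$ be any integers, and let $\ell\ge1$. There is a filter that maps $[0,g_i)$ to $\{\varphi_i\}$ for each $i<k$, and maps $[0,g_k)$ to $[\varphi_k,\varphi_k+\ell)$.*

*Proof.* We follow the list of the $k$ images as filters are applied. Call two lists of intervals *equivalent* if they differ by a common shift of all left ends and a common shift of all right ends. Equivalent lists of nonempty intervals are carried to each other by a translation and a power of $\operatorname{dil}$ or $\operatorname{ero}$. We may therefore work up to equivalence and formally allow nonpositive lengths. Filters are always applied to a representative whose lengths are positive.

Let $P$ be a power of two. Since $(1+z)^P=1+z^P$ modulo 2, we have $\operatorname{dif}^PX=X\triangle(X+P)$. For $g\ge1$ it follows that

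$$
\operatorname{lft}\operatorname{dif}^P[s,s+g)=
\begin{cases}
\{s\} & \text{if } g=P,\\
\{s,\ s+\max(g,P)\} & \text{if } g\ne P.
\end{cases}
$$

Now apply $\operatorname{dil}^c$ and then $\operatorname{ero}^c$, where $c$ exceeds $P$ and all lengths in the list. This fills the gap between the two points. The resulting filter $K_P$ fixes left ends, sends the length $P$ to 1, and sends every other length $g$ in the list to $\max(g,P)+1$.

***Claim 1.*** *If $\theta$ is not a length in the list, every length $g$ can be replaced by $\max(g,\theta)$, keeping left ends fixed.*

Add $P-\theta$ to all lengths, for a large power of two $P$, and apply $K_P$. The new lengths are $\max(g,\theta)$ plus a common constant.

***Claim 2.*** *Suppose the list has at least two different lengths. Leaving the other intervals unchanged, the shortest intervals can be given any common length below the second smallest length, keeping their left ends fixed. They can also be translated by any common amount.*

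Normalize the smallest length to $P$ and apply $K_P$. Up to equivalence, this shortens the shortest intervals by $P$ and changes nothing else. For large $P$, Claim 1 then raises them to the desired length. The mirrored filters do the same with right ends fixed. To translate, shorten with one end fixed and then restore the length with the other end fixed.

We now prove the lemma, the case $k=1$ being immediate. Inductively, suppose that

- the first $i$ intervals have a common length less than $g_{i+1}$,
- interval $e\le i$ has left end $\varphi_e-\varphi_i$, and
- the remaining intervals are unchanged.

This holds for $i=1$. By Claim 2, translate the first $i$ intervals by $\varphi_i-\varphi_{i+1}$. If $i+1<k$, apply Claim 1 with $\theta=g_{i+1}+1<g_{i+2}$, which establishes the hypothesis for $i+1$.

If $i+1=k$, the left ends are now $\varphi_e-\varphi_k$ for all $e$. When $\ell=1$, apply Claim 1 with $\theta=g_k+1$. When $\ell>1$, use Claim 2 to give the first $k-1$ intervals the length $g_k-\ell+1$. In both cases the list is equivalent to the required one. ∎

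Let $\Delta$ be a finite alphabet containing three delimiters $\#_1,\#_2,\#_3$, and put $D=2^{|\Delta|}$. Fix a bijection $\tau:\Delta\to\{2,4,8,\dots,D\}$ with $\tau(\#_1)=2$ and $\tau(\#_3)=D$. For a block length $M>D$, encode a sequence $U\in\Delta^{\mathbb Z}$ by the set

$$
X(U)=\{jM+\tau(U_j):j\in\mathbb Z\}.
$$

The corresponding stream is $\psi(U)$, where $\psi$ is the injective code of length $4M$ given by

$$
\psi(a)=(A_0B_0)^{2\tau(a)}\,(A_1B_0)^2\,(A_0B_0)^{2(M-\tau(a)-1)} .
$$

Call $f:\Delta^2\to\Delta$ a *table* if $f(a,a)=a$ for all $a$.

**Lemma 6.** *For all sufficiently large $M$, there are circuits that perform the following operations on encoded sequences.*

1. *For any table $f$, replace each $U_j$ by $f(U_{j-1},U_j)$.*
2. *(Insert.) Replace each factor $\#_1\#_3$ by $\#_1\#_2\#_3$, provided the occurrences are bounded below. Each replacement lengthens the word of the run by $4M$ letters.*
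3. *(Test.) Copy $U$, but jam within a bounded time after the first factor $\#_1\#_3$ has entered, if there is one. Until the jam, the output agrees with an exact copy.*

*Proof.* **Part 1.** Apply $\operatorname{dil}^{M-D-1}$ to $X(U)$ and take the complement. Writing $x=U_{j-1}$ and $y=U_j$, the result consists of the intervals

$$
[\,jM+\tau(x)-D,\ jM+\tau(y)\,),\qquad j\in\mathbb Z .
$$

Their lengths $D+\tau(y)-\tau(x)$ are positive and even. A nonzero difference of two powers of two determines both powers. So the length determines $(x,y)$, unless it equals $D$, in which case $x=y$. Since $f(x,x)=x$, the offset

$$
\varphi=\tau(f(x,y))-\tau(x)+D
$$

is a function of the length alone.

Take the filter of Lemma 5 for these offsets and $\ell=1$. It does not depend on $M$, and interval $j$ lies within distance $D$ of $jM$. For large $M$ the filter therefore acts on the intervals separately, and sends interval $j$ to $\{jM+\tau(f(x,y))\}$.

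The greatest length belongs to the pair $\#_1\#_3$. By choosing a different $\ell$, we can make this pair alone produce an interval of length $\ell$ in place of a point. Only finitely many filters are used in this proof. We take $M$ large enough that the patterns of different blocks below are always separated by at least two zeros.

**Part 2.** Let $f(\#_1,\#_3)=\#_2$, and $f(x,y)=y$ otherwise. Take $\ell=\tau(\#_3)-\tau(\#_2)\ge2$. An ordinary pair produces its usual point, while $\#_1\#_3$ produces $[jM+\tau(\#_2),\,jM+\tau(\#_3))$. In the doubled bit sequence, these are groups of $2$ and $2\ell$ consecutive ones.

One AND reduces the lengths to $1$ and $2\ell-1\ge3$. Next apply $G$ a total of $2M$ times. This inserts $2M$ ones into each long group, adding $4M$ letters to the word for each, and leaves isolated ones alone. One OR brings the lengths to $2$ and $2\ell+2M$.

Up to a fixed translation, the sequence again represents a set. Each long interval has gained $M$ points, and everything after it has moved by one block. Indexed by the block $j$ in which it now starts, the interval is

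$$
[\,jM+\tau(\#_2),\ (j+1)M+\tau(\#_3)\,).
$$

Finally, $\operatorname{lft}\operatorname{dif}$ fixes an isolated point and sends a longer interval $[s,e)$ to $\{s,e\}$. This gives the required encoding.

**Part 3.** Take $f(x,y)=y$ and $\ell=2$, and then apply AND, XOR, XOR to the bit sequence. The two kinds of block evolve as

$$
11\to1\to11\to101,\qquad\qquad 1111\to111\to1001\to11011 .
$$

Neither XOR receives a factor $101$, and the leading 1 is displaced equally in both cases.

Now apply $G$. It copies $101$ and jams at the first $11011$, having output nothing beyond the leading 1. Until then, its output is the same as if every block held $101$. Finally, OR, AND, AND turns $101$ back into $11$, which restores $\psi(U)$ up to a fixed translation. ∎

## 5 Turing machines

Let $T=(Q,\Gamma,\sqcup,q_0,H,\delta)$ be a Turing machine with blank symbol $\sqcup$ and halting pairs $H\subseteq Q\times\Gamma$. Its tape is infinite to the right. The head moves one cell in each step and never leaves the left end.

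The configuration after $k$ steps is written as a word $u_k$. It lists the input cells and all other visited cells, with the scanned cell written as a pair $(q,\gamma)$, and ends with $\#_1\#_2\#_3$. Put $n_k=|u_k|$. If $T$ halts after $t$ steps, put $u_k=u_t$ for $k\ge t$. We use the alphabet

$$
\Delta=\Gamma\cup(Q\times\Gamma)\cup(Q\times\Gamma)'\cup\{\#_1,\#_2,\#_3,h\}.
$$

A prime marks a head that has already moved during the current step. An unprimed pair outside $H$ is a *left mover* or a *right mover*, according to $\delta$. For a mover, $\gamma'$ denotes the symbol it writes and $q'$ the state it enters.

Define five tables for $x\ne y$ by the first case that applies.

- $f_1(x,y)$ is $\gamma'$ if $y$ is a right mover. If $x$ is a right mover, it is $(q',y)'$ for $y\in\Gamma$ and $(q',\sqcup)'$ for $y=\#_1$. Otherwise it is $y$.
- $f_2(x,y)$ is $\gamma'$ if $x$ is a left mover, and $(q',x)$ if $y$ is a left mover and $x\in\Gamma$. Otherwise it is $x$, with any prime removed.
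- $f_3(x,y)$ is $\#_1$ if $y=\#_2$ and $x\ne\#_1$. Otherwise it is $y$.
- $f_4(x,y)$ is $\#_1$ if $y=h$, and $\#_3$ if $x=h$. Otherwise it is $x$.
- $f_5(x,y)$ is $h$ if $y\in H$, and $\sqcup$ if $xy=\#_1\#_3$. Otherwise it is $y$.

Set $f_i(a,a)=a$. This causes no conflict, since only tape symbols occur twice in a row in the sequences below. Note that $f_2$ and $f_4$ also shift the sequence by one position.

For $r\ge1$, let $C_r$ be the circuit that performs, in order,

$$
f_4,\ \ \text{Test},\ \ f_5,\ \ (f_1,\ f_2,\ f_3,\ \text{Insert})^r .
$$

For a padding length $\kappa\ge1$, put $v_i=\sqcup^\kappa u_{ir}$. If $T$ halts after $t$ steps, use this definition only for $i\le m=\lceil t/r\rceil$. In that case, let $v_{m+1}$ be $v_m$ with its head replaced by $h$. For $i\ge m+2$, let $v_i$ be $v_{m+1}$ with the two-letter factor ending in $h$ replaced by $\#_1\sqcup$.

**Lemma 7.** *The circuit $C_r$ has $O(r)$ gates and performs the transformations*

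$$
\cdots\sqcup\sqcup\,v_0v_1v_2\cdots\ \mapsto\ \cdots\sqcup\sqcup\,v_1v_2v_3\cdots,
$$

$$
\cdots\sqcup\sqcup\,v_0\cdots v_i\sqcup\sqcup\cdots\ \mapsto\ \cdots\sqcup\sqcup\,v_1\cdots v_{i+1}\sqcup\sqcup\cdots .
$$

*It jams exactly when its input contains $h$, and its output is then as stated until the jam. The code of $v_1$ starts to leave $d$ time steps after the code of $v_0$ starts to enter, where $d=O(r)$ does not depend on $u_0$ or $\kappa$.*

*Proof.* The table $f_1$ performs a right move and primes the new head. The table $f_2$ performs a left move, or removes the prime. Together they perform exactly one step of each nonhalting configuration, and they leave halting configurations unchanged.

If the head has moved onto $\#_1$, the configuration now ends in $(q',\sqcup)\#_2\#_3$. Then $f_3$ produces $(q',\sqcup)\#_1\#_3$, and Insert restores all three delimiters. Otherwise $f_3$ and Insert change nothing. No head crosses from one configuration into another.

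Apart from a shift, the first three stages affect only $v_m$ and $v_{m+1}$. In $v_m$, the table $f_5$ replaces the head by $h$. In $v_{m+1}$, the table $f_4$ creates $\#_1\#_3$, which jams Test. Until the jam, the later stages run as if Test had copied its input, in which case $f_5$ would produce $v_{m+2}$. The words $v_{m+1}$ and $v_{m+2}$ contain no head, and the remaining stages leave them unchanged.

No insertion occurs to the left of the start of $v_0$. So $d$ is the sum of the fixed delays and shifts of the $4r+3$ stages. ∎

## 6 A universal Lag system

It remains to feed the output of $C_r$ back to its input. Constants in $O(\cdot)$ depend only on $T$.

**Theorem 8.** *For every Turing machine $T$ and every $r\ge1$, one can compute a word $\pi_r$ of length $O(r)$ and a padding length $\kappa=O(r)$ with the following properties. For any initial configuration $u_0$, start $L_{18}$ on $\pi_r\,\psi(u_0)$.*

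1. *If $T$ does not halt, then $L_{18}$ does not halt, and its trace is $\psi(v_1v_2\cdots)$, where $v_i=\sqcup^\kappa u_{ir}$.*
2. *If $T$ halts after $t$ steps, then $L_{18}$ halts on the context $ZB_1$. Its trace begins with $\psi(v_1\cdots v_m)$, where $m=\lceil t/r\rceil$, so that $v_m$ holds the final configuration.*
3. *Each of these words $\psi(v_i)$ is produced in $O((r+n_{ir})^2)$ iterations, with memory length $O(r+n_{ir})$. In case 2, the system halts within $O((r+n_t)^2)$ further iterations, with memory length $O(r+n_t)$.*

*Proof.* **The circuit.** We may assume that the delay $d$ of Lemma 7 is odd. If it is not, append $\beta\alpha\alpha\alpha$ to $C_r$. By the table in Lemma 3, this circuit is the identity with delay 5. Choose $\kappa\ge1$ of size $O(r)$ with $4M\kappa\ge d$, and define $k$ by

$$
2k=4M(\kappa+n_0)+1-d .
$$

Thus $2k>4Mn_0=|\psi(u_0)|$.

Let $s$ be the stream $\psi(\cdots\sqcup\sqcup\,v_0v_1v_2\cdots)$, timed so that $\psi(v_1)$ begins at time 0. Let $(w_t)$ be the run on $s$ of the circuit $\alpha^{2k}$ followed by $C_r$, and let $o_t$ be its output.

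**Closing the loop.** The code of $v_0$ starts to enter at time $-4M(\kappa+n_0)$. By Lemmas 2 and 7, the code of $v_1$ starts to leave $2k+d$ steps later, which is at time 1. Hence

$$
o_{t+1}=s_t\qquad\text{for all }t\ge0\text{ before any jam}.
$$

This is precisely the condition on the letter $s$ in (1). By induction, $w_t$ is the memory of $L_{18}$ after $t$ sweeps from $w_0$, and the trace is $s_0s_1\cdots=\psi(v_1v_2\cdots)$ until any jam. A jam is caused by a factor $ZB_1$ inside $w_t$. The Lag system reaches that factor in its next sweep and halts.

**The initial string.** By Lemma 2, the gates $\alpha^{2k}$ hold $s_{-2k}\dots s_{-1}$ at time 0. This word consists of the last $4M\kappa+1-d$ letters of the code of the blank region, followed by $\psi(u_0)$.

Before time 0, the circuit $C_r$ has received only the periodic code of blanks. Its phase in that code is determined by $2k \bmod 4M$, which does not depend on $u_0$. By causality, $w_0=\pi_r\psi(u_0)$ for a word $\pi_r$ of length $O(r)$ that is independent of $u_0$. All the constructions are effective, and Lemma 1 computes the letters of $\pi_r$.

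**Halting.** If $T$ does not halt, the input contains no $h$, so the run never jams. This proves part 1.

If $T$ halts, the run jams by Lemma 7. Until $\psi(v_m)$ has entered completely, the run agrees with the run on $\cdots\sqcup v_0\cdots v_m\sqcup\cdots$, which never jams. So all of $\psi(v_1\cdots v_m)$ appears in the trace. This proves part 2.

**Cost.** Until $\psi(v_i)$ has entered completely, the run agrees with the run on $\cdots\sqcup v_0\cdots v_i\sqcup\cdots$. In that run, Insert makes $|v_{i+1}|-|v_0|$ replacements in total, and no other stage lengthens the word. The memory length is therefore at most

$$
|\pi_r|+4M\,n_{(i+1)r}\ \le\ |\pi_r|+4M(n_{ir}+r)\ =\ O(r+n_{ir}).
$$

Producing $\psi(v_i)$ takes $4M(\kappa+n_{ir})$ sweeps, which gives the bound on iterations.

In the halting case, the letter $h$ enters within $O(r+n_t)$ further sweeps. It crosses the initial gates in $2k=O(r+n_0)$ sweeps and causes the jam within $O(1)$ more. This proves part 3. ∎

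Taking $T$ to be a universal machine and $r=1$ gives a single prefix and a single block code that serve for all computations. The theorem also gives the following resource bounds.

**Corollary 9.** *Suppose $T$ halts after $t\ge1$ steps using at most $n$ cells, including its input. Then $L_{18}$ simulates it with $O(n)$ memory in $O(tn^2)$ iterations. If $n$ is known in advance, $O(n(t+n))$ iterations suffice. In particular, the second bound applies to every deterministic linear bounded automaton.*

*Proof.* Apply Theorem 8 with $r=1$ and with $r=n$. ∎

The symbol $Z$ can be eliminated if one rule may emit three symbols and termination is signalled by a stop sequence.

**Corollary 10.** *Replace the three rules involving $Z$ by $B_1A_1\to A_0B_0A_0$. The resulting restricted $(2,3)$-Lag system has 16 rules over 4 symbols. Started on $\pi_r\psi(u_0)$, it generates the factor $B_1A_1A_1$ if and only if $T$ halts. Until then it has the same trace as $L_{18}$.*

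*Proof.* At a critical index in Lemma 2, the intermediate word now ends in $B_0A_0B_0A_0$ in place of $B_0Z$. On input $B_0$ this becomes $A_1B_0A_1B_0$, as before. So the two systems have the same trace until a critical index with $b_{j+1}=1$ is reached.

Every two consecutive generated letters form a context, so $B_1A_1$ occurs only at critical indices. There, the letter $A_1$ belongs to the last $\beta$ gate of a copy of $G$. That gate next holds $B_{b_{j+1}}$, so its right neighbour is $A_{b_{j+1}}$. Hence $B_1A_1A_1$ first occurs exactly at the critical index where $L_{18}$ jams. ∎

## 7 The cost of simulating a step

A linear cost per step cannot be avoided in general, because information moves only a bounded distance in each sweep.

**Proposition 11.** *Let $L$ be a Lag system with context length 2 and nonempty outputs, and let $n\ge2$. Encode $x\in\{0,1\}^n$ as $\pi\,\phi(x_1)\cdots\phi(x_n)\,\pi'$, where $|\phi(0)|=|\phi(1)|\ge1$, and where $\pi$, $\pi'$ and $\phi$ may depend on $n$. Suppose $L$ halts exactly when $x$ contains at least two ones. Then some halting computation takes at least $n(n/4-2)$ iterations.*

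*Proof.* Regard the output of a rule as descending from the first letter of its context. Number the initial positions cyclically. By (1), the descendants of position $i$ after a sweep are determined by the descendants of $i$, $i+1$ and $i+2$ before it. The third position is needed only at the end of the string. Consequently, the contexts in sweep $t+1$ that begin with a descendant of $i$ are determined by the initial positions $i,\dots,i+2t+2$.

Let $x$ have ones exactly at positions $1$ and $\lfloor n/2\rfloor+1$, and suppose $L$ halts in sweep $t+1$. If $2t+3\le\lfloor n/2\rfloor$, the positions that determine the halting context miss the code of one of the two ones. After changing that bit to 0, the system would still halt, which is a contradiction. So $t\ge n/4-2$, and each completed sweep takes at least $n$ iterations. ∎

A Turing machine finds two ones in $O(n)$ steps and space. Thus no simulation of this form can guarantee $o(n)$ iterations per step, and the second bound of Corollary 9 is tight when $t=\Theta(n)$.

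If the rules may depend on the machine, linear cost is attainable without a space bound. The next proposition replaces the $n(n-1)^2+3n$ iterations that Schuurmans et al. spend on a right move. As in their reduction, each configuration appears as a memory string.

**Proposition 12.** *Every Turing machine is simulated by a restricted $(2,2)$-Lag system that takes exactly $2n+3$ iterations for a step on $n$ cells.*

*Proof.* Use two copies $x^0,x^1$ of each tape symbol, head, primed head, and of two delimiters $\vdash,\dashv$. Store the cells $c_1,\dots,c_n$ as $c_1^0\cdots c_n^0\dashv^0\ \vdash^1$. For $e\in\{0,1\}$, the rules are

$$
x^0y^e\to\lambda(x,y)^1\ \ (x\notin H),\qquad x^1y^1\to\mu(x,y)^0,\qquad \dashv^1y^0\to\ \vdash^1 ,
$$

where $\lambda$ and $\mu$ are defined by the first case that applies.

- $\lambda(x,y)$ is $\gamma'$ if $x$ is a left mover, and $(q',x)'$ if $y$ is a left mover and $x\in\Gamma$. Otherwise it is $x$.
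- $\mu(x,y)$ is $\gamma'$ if $y$ is a right mover. If $x$ is a right mover, it is $(q',y)$ for $y\in\Gamma$, and the two-letter word $(q',\sqcup)\dashv$ for $y=\ \dashv$. Otherwise it is $y$, with any prime removed.

The first $n+1$ iterations perform a left move if one is due, and leave a string $\vdash^1\tilde c_1^1\cdots\tilde c_n^1\dashv^1$. The next $n+1$ iterations perform a right move if one is due, and otherwise remove the prime. One more iteration restores the storage format. A halting head has no matching rule. ∎

## 8 Simulating the universal Lag system with a language model

Theorem 8 shortens the verification procedure of Schuurmans et al. from 2027 queries to 18, with one more query if the model is to signal halting itself.

**Corollary 13.** *Suppose a deterministic language model with system prompt $S$ responds to $S\,xy$ with $L_{18}(xy)$ for each of the 18 rules, and responds to $S\,ZB_1$ with a halt symbol. Then extended autoregressive decoding of this model simulates every Turing machine, within the bounds of Theorem 8.*

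*Proof.* The computations in Theorem 8 meet only these 19 contexts. By induction, decoding reproduces them iteration by iteration. ∎

One consequence is that short prompts suffice for almost all next-token functions.

**Corollary 14.** *Fix a vocabulary of $V\ge7$ tokens and a context length $N\ge4$. Choose a next-token function on strings of length at most $N$ uniformly at random. With probability at least $1-\exp(-V^{N-44})$, some system prompt satisfies Corollary 13.*

*Proof.* Reserve five tokens for the symbols, one to end a response, and one to halt. Seventeen of the required responses have one symbol and two have two symbols. Including end tokens, a prompt of length $N-4$ must therefore give prescribed values at 40 distinct arguments. Different prompts involve disjoint arguments. So all prompts fail with probability $(1-V^{-40})^{V^{N-4}}\le\exp(-V^{N-44})$. ∎

This counting argument applies to any finite rule set, and the small system improves only the constant. It concerns random lookup tables, so it does not settle the conjecture of Schuurmans et al. about randomly initialized networks.

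## 9 Related work

Wang (1963) introduced Lag systems and proved them universal. Their connection with autoregressive decoding, and the method of certifying a model by checking finitely many rules, are due to Schuurmans et al. (2024). They also showed that restricted $(N,1)$-Lag systems are not universal, so outputs of length 2 are necessary. Lewandowski et al. (2026) verified a 1857-rule system on a Llama model and, using learned codebooks, on randomly initialized networks. Either verification method can be applied to $L_{18}$.

Li and Wang (2025) prove Turing completeness for transformers of constant bit-size whose context window grows with the space used. Cui, Wei and He (2026) distinguish such families of models from fixed systems, and emphasize the role of context management. Our results concern a fixed system.

Very small universal systems are known in other formats. Neary (2015) constructs binary tag systems, in which the simulated program is placed in a long output word and a large deletion number. Cook's (2004) simulation in Rule 110 uses infinite periodic backgrounds. The system $L_{18}$ has a fixed table of short rules and starts from a finite string.

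Several of our ingredients have precedents. Storing a Boolean circuit in the configuration, and encoding symbols by distances between signals, are familiar from small universal cellular automata (Ollinger, 2002; Ollinger and Richard, 2011). Computing by operations applied uniformly along a chain appears in Lloyd (1993). The shift used for one of the two head directions, in Section 5 and Proposition 12, is the standard device for one-way cellular automata (see Albert and Culik, 1987). To our knowledge, the rule set, its growth mechanism and Lemma 5 are new.

## 10 Conclusion

Eighteen rules over five symbols suffice for universal computation in the $(2,2)$ format, with exact halting, linear space and a lower asymptotic cost per step than the earlier constructions. The price is a long encoding: the block length $M$ is constant for each machine, but is at least exponential in $|\Delta|$. We have not tested the rules on a trained model, so Corollary 13 is a criterion and makes no claim about a particular model.

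We do not know whether 18 rules or 5 symbols is the minimum. It also remains open whether a system of comparable size can achieve linear cost per step without being given a space bound.

## References

Albert, J. and Culik, K. (1987). A simple universal cellular automaton and its one-way and totalistic version. *Complex Systems*, 1:1–16.

Cook, M. (2004). Universality in elementary cellular automata. *Complex Systems*, 15:1–40.

Cui, G., Wei, Z. and He, K. (2026). Position: The Turing-completeness of autoregressive Transformers relies heavily on context management. arXiv:2605.19514.

Lewandowski, A., Machado, M. C. and Schuurmans, D. (2026). Universal computation is intrinsic to language model decoding. arXiv:2601.08061.

Li, Q. and Wang, Y. (2025). Constant bit-size transformers are Turing complete. *NeurIPS*.

Lloyd, S. (1993). A potentially realizable quantum computer. *Science*, 261:1569–1571.

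Neary, T. (2015). Undecidability in binary tag systems and the Post correspondence problem for five pairs of words. *STACS*.

Neary, T. and Woods, D. (2009). Four small universal Turing machines. *Fundamenta Informaticae*, 91.

Ollinger, N. (2002). The quest for small universal cellular automata. *ICALP*.

Ollinger, N. and Richard, G. (2011). Four states are enough! *Theoretical Computer Science*, 412:22–32.

Schuurmans, D., Dai, H. and Zanini, F. (2024). Autoregressive large language models are computationally universal. arXiv:2410.03170.

Wang, H. (1963). Tag systems and lag systems. *Mathematische Annalen*, 152:65–74.
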